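\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cum}{\mathrm{cum}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large A fourth moment theorem for reversible Markov chains}

\bigskip\textbf{Abstract}
\end{center}

We consider partial sums in a triangular array of stationary reversible Markov chains. Suppose that a single term is negligible and that doubling the sample size asymptotically doubles the variance. We show that the kurtosis of the sum is then asymptotically at least $3$, and that its convergence to $3$ implies the central limit theorem. We also prove a Berry--Esseen bound of optimal order, with an absolute constant, which involves only second and fourth moments of partial sums. No spectral gap, mixing or ergodicity is assumed. An application is given to kernel estimators of density.

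\section{Introduction and main results}

For a fixed function of an ergodic reversible Markov chain, linear growth of the variance of the partial sums implies the central limit theorem (Kipnis and Varadhan, 1986). This fails when the function or the chain changes with the sample size, as it does in density estimation. For this reason Longla, Peligrad and Sang (2015, Theorem 5) proved a CLT for triangular arrays under conditions on the covariances of the variables and of their squares.

Their hypotheses involve no moment of order higher than four. This suggests a question: for reversible chains, can asymptotic normality be read from the fourth moment of the sum itself? We show that it can, and that fourth moments also give the speed of convergence.

Let $(\xi_k)_{k\in\mathbb{Z}}$ be a stationary reversible Markov chain on a general state space, with transition kernel $Q$ and marginal law $\pi$. For a real function $g\in\mathbb{L}_4(\pi)$ with mean zero, put
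\[
X_k=g(\xi_k),\qquad S_k=X_1+\dots+X_k,\qquad \sigma_k^2=\E S_k^2 .
\]
For a centered variable $Y$ write $\cum(Y)=\E Y^4-3(\E Y^2)^2$. We assume that $\sigma_n>0$ and define
\[
\Delta_n=\frac{|\sigma_{2n}^2-2\sigma_n^2|+\sigma_1^2}{\sigma_n^2},\qquad
\kappa_n=\frac{1}{\sigma_n^4}\max_{1\le k\le n}\cum(S_k)^+ .
\]
In the first theorem both the chain and $g$ may depend on $n$, and $S_n$, $\sigma_n$, $\Delta_n$ are computed in the $n$-th row of the array.

\begin{theorem}\label{fmt}
For any triangular array of stationary reversible Markov chains such that $\Delta_n\to0$, we have $\liminf \E S_n^4/\sigma_n^4\ge3$. Moreover,
\[
\E S_n^4/\sigma_n^4\to3\quad\text{implies}\quad S_n/\sigma_n\Rightarrow N(0,1).
\]
\end{theorem}

Our main result is quantitative. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{be}
There is an absolute constant $C$ such that, for every stationary reversible Markov chain, every $g$ as above and every $n$,
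\[
\sup_y|\PP(S_n\le y\sigma_n)-\Phi(y)|\le C\sqrt{\kappa_n+\Delta_n}.
\]
\end{theorem}

For instance, if a fixed chain and function satisfy $\sigma_n^2=n\sigma^2+O(1)$ with $\sigma>0$, and $\E S_n^4\le3\sigma_n^4+O(n)$, then the error is $O(n^{-1/2})$. We do not know whether the maximum in $\kappa_n$ can be replaced by its last term, so Theorem \ref{fmt} has a separate proof.

Consider now a real valued chain with marginal density $f$ and strong mixing coefficients $\alpha_k$, and the estimator
\[
\hat f_n(x)=\frac1{nb_n}\sum_{k=1}^nK\Big(\frac{x-\xi_k}{b_n}\Big).
\]
As in Longla, Peligrad and Sang (2015), the only joint density we need is the one at lag two.

\begin{corollary}\label{kde}
Assume that $f$ is continuous and positive at $x$, that $(\xi_0,\xi_2)$ has a density bounded in a neighborhood of $(x,x)$, and that $\alpha_k=O(k^{-4})$. Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$. If $b_n\to0$ and $nb_n\to\infty$, then
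\[
\sup_y\Big|\PP\Big(\frac{\hat f_n(x)-\E\hat f_n(x)}{(\mathrm{var}\,\hat f_n(x))^{1/2}}\le y\Big)-\Phi(y)\Big|=O\big((nb_n)^{-1/2}\big).
\]
\end{corollary}

This is the rate for independent data. For general sequences, an error term of this order appears under exponential mixing in Kuffner, Lee and Young (2019, Theorem 2).

\bigskip

We now compare these results with earlier work. The condition $\Delta_n\to0$ concerns covariances only. It holds under the hypotheses of Theorem 5 in Longla, Peligrad and Sang (2015) when the limit there is nondegenerate, but it does not force $\sigma_n^2\sim n\sigma_1^2$, as those hypotheses do. It also holds for a fixed chain with $\sigma_n^2/n$ slowly varying. In that case Zhao, Woodroofe and Voln\'y (2010) showed that $S_n/\sigma_n$ need not converge to $N(0,1)$. Longla, Peligrad and Peligrad (2012, Proposition 8) gave a sufficient condition in terms of conditional second moments, and Peligrad and Utev (2016) showed that the CLT implies the invariance principle. For a fixed irreducible aperiodic chain, Brown, Rosenthal and Zhou (2026) characterized the CLT under the normalization $\sqrt n$.

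Fourth moment theorems are known for variables with a special structure. These include Lee--Yang variables (Newman, 1975), degenerate multilinear forms (de Jong, 1990), Wiener chaos (Nualart and Peccati, 2005; Nourdin and Peccati, 2009) and infinitely divisible laws (Arizmendi, 2013). The results for Markov operators of Ledoux (2012) and Azmoodeh, Campese and Poly (2014) concern the law of an eigenfunction. We know of no such theorem for sums along the trajectory of a general reversible chain.

The known Berry--Esseen bounds of optimal order for Markov chains rely on Harris recurrence (Bolthausen, 1982), on a spectral gap (Lezaud, 2001; Herv\'e and P\`ene, 2010), or on coupling coefficients (Jirak, 2026). Without such assumptions one usually approximates by a martingale and applies the bound of Heyde and Brown (1970). That bound has exponent $1/5$, which is optimal for martingales (Haeusler, 1988). Theorem \ref{half} below shows that reversibility raises it to $1/2$.

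\begin{remark}\rm
(a) Neither $\kappa_n$ nor $\Delta_n$ can be given a larger exponent. For i.i.d.\ centered Bernoulli variables with parameter $1/n\le p\le1/2$, the largest atom of $S_n$ and the bound both have order $(np)^{-1/2}$. The term $\kappa_n$ dominates for small $p$ and vanishes for $p=1/2$.

(b) Both theorems fail without reversibility. Every stationary sequence is a function of a stationary Markov chain, and Bradley and Pruss (2009) constructed bounded stationary sequences which violate the CLT although any four of their terms are independent.

(c) In Theorem \ref{fmt} it is not enough for $\limsup\Delta_n$ to be small. Take $X_k=\eta_k/\sqrt n+cV/n$, where the $\eta_k$ are i.i.d.\ standard normal and $V$ is an independent, centered, nonnormal variable with $\E V^2=1$ and $\E V^4=3$. Then $\Delta_n\to2c^2/(1+c^2)$, while $S_n$ has a fixed nonnormal law of kurtosis $3$.
\end{remark}

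In what follows $\E_k$ is the conditional expectation given $(\xi_i)_{i\le k}$, and $\E^x$ is the expectation for the chain started at $x$. The scalar product of $\mathbb{L}_2(\pi)$ is $\langle\cdot,\cdot\rangle$, an unmarked norm is an $\mathbb{L}_2$ norm or the corresponding operator norm, and $[y]$ is the integer part of $y$. The notation $a\ll b$ means $a\le Cb$. Implied constants are absolute, except in the proof of Corollary \ref{kde}.

\section{Technical results}

We use the resolvent martingale of Kipnis and Varadhan (1986). Fix an integer $m\ge1$ and set
\[
r=\frac m{m+1},\qquad R=(I-rQ)^{-1},\qquad z=Rg,\qquad u=z-g=rQz .
\]
Let $D_j=z(\xi_j)-Qz(\xi_{j-1})$, $M_k=\sum_{j=1}^kD_j$ and $V_k=\sum_{j=1}^k\E_{j-1}D_j^2$. Since $Qz=u+u/m$,
\begin{equation}
S_k=M_k+u(\xi_0)-u(\xi_k)+\frac1m\sum_{j=0}^{k-1}u(\xi_j).\label{dec}
\end{equation}

Let $T$ be independent of the chain, with $\PP(T\ge k)=r^k$ for $k\ge0$. Thus $\E T=m$ and $\E T^2=2m^2+m$. Put $\tau^2=\E S_T^2$. We have $u(\xi_0)=\E_0S_T$, so $\|u\|\le\tau$. With $R_1=R-I=\sum_{k\ge1}r^kQ^k$, summation over $i_1$ and over the gaps gives
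\begin{equation}
\E\sum_{1\le i_1<\dots<i_l\le T}X_{i_1}^{p_1}\cdots X_{i_l}^{p_l}
=m\int g^{p_1}R_1(g^{p_2}R_1(\cdots R_1g^{p_l}))\,d\pi\label{kac}
\end{equation}
for positive integers $p_i$ whose sum is at most $4$. In particular, if $\nu$ is the spectral measure of $Q$ associated with $g$,
\begin{equation}
\frac{\tau^2}m=\int(g^2+2gu)\,d\pi=\|z\|^2-\|u\|^2=\int_{-1}^1\frac{1+rs}{1-rs}\,\nu(ds).\label{tau}
\end{equation}
The first lemma collects the estimates on second moments.

\begin{lemma}\label{second}
For $k\ge0$, $n\ge m$ and real $\psi\in\mathbb{L}_2(\pi)$,
\begin{gather}
\E\Big(\sum_{j=1}^k\psi(\xi_j)\Big)^2\le k(2+k/m)\langle\psi,R\psi\rangle,\label{s1}\\
|\sigma_k^2-k\tau^2/m|\ll(1+k/m)^2\|z\|^2,\label{s2}\\
\|z\|^2\le12\Delta_n\sigma_n^2.\label{s3}
\end{gather}
\end{lemma}

\textbf{Proof.} We have $\sigma_k^2=\int\phi_k\,d\nu$ and $\|z\|^2=\int(1-rs)^{-2}d\nu$, where
\[
\phi_k(s)=\sum_{i,j=1}^ks^{|i-j|}=k\frac{1+s}{1-s}-\frac{2s(1-s^k)}{(1-s)^2}.
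\]
For $s\ge0$ we have $\phi_k(s)\le\min(k^2,2k/(1-s))$, and for $s<0$ we have $0\le\phi_k(s)\le k$. Also $1-rs\le\min(2,1-s+1/m)$. Hence $(1-rs)\phi_k(s)\le k(2+k/m)$. Integration against the spectral measure of $\psi$ gives (\ref{s1}).

If $1-s\le1/m$, then $(1-rs)^{-2}\ge m^2/4$, while $\phi_k(s)$ and $k(1+rs)/(1-rs)$ lie between $0$ and $k^2+4km$. If $1-s>1/m$, then $1-rs\le2(1-s)$ and
\[
\Big|\phi_k(s)-k\frac{1+rs}{1-rs}\Big|\le\frac{2k(1-r)}{(1-s)(1-rs)}+\frac4{(1-s)^2}\le\frac{4k/m+16}{(1-rs)^2}.
\]
Together with (\ref{tau}) this proves (\ref{s2}).

Finally, $\sigma_{2n}^2-2\sigma_n^2=2\int\chi\,d\nu$ with $\chi(s)=s(1+s+\dots+s^{n-1})^2\ge-1$. For $s\le1/2$ we have $(1-rs)^{-2}\le4$. For $s>1/2$, the inequality $r^n\le1/2$ gives $(1-rs)^{-1}\le2(1+\dots+s^{n-1})$, so $(1-rs)^{-2}\le8\chi(s)$. Thus $(1-rs)^{-2}\le8\chi(s)+12$ on $[-1,1]$, and (\ref{s3}) follows. $\square$

\bigskip

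A Brownian motion stopped at an independent exponential time has kurtosis $6$. The next lemma shows that this is nearly the smallest possible kurtosis of $S_T$, and identifies what the excess controls. Let
\[
\gamma=rQ(z^2)-u^2,\qquad\bar\gamma=\gamma-\int\gamma\,d\pi .
\]

\begin{lemma}\label{key}
For every stationary reversible Markov chain,
\[
\E S_T^4\ge6r(\tau^2-\|u\|^2)^2+6m\langle\bar\gamma,R\bar\gamma\rangle
+\frac r6\Big(m\E(z(\xi_1)-u(\xi_0))^4+\int(z^4+u^4)\,d\pi\Big).
\]
\end{lemma}

\textbf{Proof.} Let $h=g^2+2gu=z^2-u^2$. We expand $S_T^4$ and use (\ref{kac}), the self-adjointness of $R_1$ and $R_1g=u$. This gives
\[
\frac1m\E S_T^4=6\langle h,R_1h\rangle+\int(g^4+8g^3u+12g^2u^2)\,d\pi .
\]
Since $h=\gamma+(I-rQ)z^2$, we have $Rh=R\gamma+z^2$. Therefore
\[
\langle h,R_1h\rangle=\langle\gamma,R\gamma\rangle+\langle\gamma+h,z^2\rangle-\|h\|^2
=\langle\gamma,R\gamma\rangle+r\langle z^2,Qz^2\rangle-\int u^4d\pi .
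\]
After substituting $g=z-u$ we obtain
\begin{equation}
\frac1m\E S_T^4=6\langle\gamma,R\gamma\rangle+\mathcal{L},\qquad
\mathcal{L}=6r\langle z^2,Qz^2\rangle+\int q(z,u)\,d\pi,\label{id}
\end{equation}
where $q(z,u)=z^4+4z^3u-6z^2u^2-4zu^3-u^4$. By (\ref{tau}), $(m+1)\int\gamma\,d\pi=\tau^2-\|u\|^2$. As $R1=m+1$,
\[
m\langle\gamma,R\gamma\rangle=r(\tau^2-\|u\|^2)^2+m\langle\bar\gamma,R\bar\gamma\rangle .
\]

It remains to bound $\mathcal{L}$ from below. Define a measure $\mu$ on $\mathbb{R}^4$, with coordinates $(z_0,u_0,z_1,u_1)$, by
\[
\int F\,d\mu=r\E F(z(\xi_0),u(\xi_0),z(\xi_1),u(\xi_1))+(1-r)\int\big(F(z,u,0,0)+F(0,0,z,u)\big)d\pi .
\]
By reversibility, $\mu$ is invariant under the exchange of the indices $0$ and $1$. Put
\[
d=z_1-u_0,\quad d'=z_0-u_1,\quad\omega=u_0+u_1,\quad p(z,u)=8z^3-4(z+u)^3 .
\]
Because $rQz=u$, the functions $d\,p(z_0,u_0)$ and $d'p(z_1,u_1)$ have $\mu$-integral zero. Hence $\mathcal{L}=\frac12\int F\,d\mu$ for
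\[
F=12z_0^2z_1^2+q(z_0,u_0)+q(z_1,u_1)+d\,p(z_0,u_0)+d'p(z_1,u_1).
\]
Substituting $z_1=u_0+d$ and $z_0=u_1+d'$, and expanding, we find the identity
\[
F=6\omega^2(d^2+d'^2)+4\omega(d+d')^3+(d+d')^4+6d^2d'^2 .
\]
Write $a=d^2+d'^2$ and $(d+d')^2=2ay$, with $0\le y\le1$. Minimization in $\omega$ gives
\[
F\ge a^2\Big(4y^2+\frac32(2y-1)^2-\frac{16}3y^3\Big)
=a^2\Big(\frac16+\frac23(1-y)(8y^2-7y+2)\Big)\ge\frac{d^4+d'^4}6 .
\]
Thus $6\mathcal{L}\ge r\E(z(\xi_1)-u(\xi_0))^4+(1-r)\int(z^4+u^4)d\pi$. Since $m(1-r)=r$, the lemma follows from (\ref{id}). $\square$

\bigskip

In the next two lemmas we normalize $g$ so that $\tau=1$, and put
\begin{equation}
\varepsilon^2=(\E S_T^4-6)^++\|z\|^2 .\label{eps}
\end{equation}
We do not assume that $\varepsilon$ is small. By (\ref{tau}), $\|z\|^2=\|u\|^2+1/m\le2$.

\begin{lemma}\label{mart}
We have $\int(u^2+u^4+g^2+g^4)\,d\pi\ll\varepsilon^2$. For $k\ge0$ and $t=k/m$,
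\[
k\E D_1^4+\E(V_k-t)^2\ll\varepsilon^2t(1+t).
\]
\end{lemma}

\textbf{Proof.} The operator $R$ is positive, $r\ge1/2$, and $6r(1-\|u\|^2)^2\ge6-12\|z\|^2$. So Lemma \ref{key} gives
\[
m\langle\bar\gamma,R\bar\gamma\rangle+m\E(z(\xi_1)-u(\xi_0))^4+\int(z^4+u^4)\,d\pi\ll\varepsilon^2 .
\]
The first assertion follows. So does $m\E D_1^4\ll\varepsilon^2$, because $D_1=z(\xi_1)-u(\xi_0)-u(\xi_0)/m$. Next, $r\E_0D_1^2=\gamma(\xi_0)-u^2(\xi_0)/m$, whence
\[
V_k-t=\frac1r\sum_{j=0}^{k-1}\bar\gamma(\xi_j)-\frac1{rm}\sum_{j=0}^{k-1}u^2(\xi_j)-t\|u\|^2 .
\]
We apply (\ref{s1}) to the first term. The other two have norm $\ll t\varepsilon$, since $\|u^2\|\ll\varepsilon$ and $\|u\|\le\min(1,\varepsilon)$. $\square$

\bigskip

The following bound will allow us to discard the large values of $T$.

\begin{lemma}\label{growth}
There is an absolute constant $c$ such that, for $k\ge1$ and $\lambda=1+k/m$,
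\[
\cum(S_k)\le\lambda\max_{1\le j\le m}\cum(S_j)^++c\lambda^c\varepsilon^2 .
\]
\end{lemma}

\textbf{Proof.} Write $\lesssim$ for an inequality up to an absolute constant times a fixed power of $\lambda$. Call a variable $W$ small if $\E W^2+\E W^4\lesssim\varepsilon^2$.

Let $Z$ be $S_j$ or $X_0+S_j$, with $0\le j\le k$. Put $M=M_j$, $V=V_j$, $t=j/m$ and $\rho=Z-M$. By (\ref{dec}), $\rho$ is a linear combination of $g(\xi_0),u(\xi_0),\dots,u(\xi_j)$, and the absolute values of the coefficients add up to at most $3\lambda$. So $\rho$ is small by Lemma \ref{mart}, and so is $\E_0Z=\E_0\rho$. Also $\E Z^2\lesssim1$ by (\ref{s2}).

Let $W=w(\xi_0)$ be small. Then
\[
\E W^2M^2=\E W^2V\le t\E W^2+\|W^2\|\,\|V-t\|\lesssim\varepsilon^2 ,
\]
and hence $\|WZ\|\lesssim\varepsilon$. The same bound holds for $\|w(\xi_i)Z\|$ with $0\le i\le j$: cut $Z$ at time $i$, and apply the previous bound to the second part and to the time reversal of the first. It follows that $\|\rho Z\|\lesssim\varepsilon$, and then $\|\rho M\|\le\|\rho Z\|+\|\rho^2\|\lesssim\varepsilon$. Since $Z^2-M^2=\rho(Z+M)$ and $\E_0M^2=\E_0V$,
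\begin{equation}
\|Z^2-M^2\|+\|\E_0Z^2-t\|\lesssim\varepsilon.\label{g1}
\end{equation}
By the martingale property, $\E_0M^3=3\E_0(M(V-t))+\sum_{i\le j}\E_0D_i^3$. As $\E(W^2\sum_{i\le j}D_i^2)=\|WM\|^2$, the Cauchy--Schwarz inequality gives
\[
|\E WM^3|\le\|WM\|\big(3\|V-t\|+(j\E D_1^4)^{1/2}\big)\lesssim\varepsilon^2 .
\]
From $WZ^3=WM^3+WZ(Z^2-M^2)+(WM)(\rho M)$ we conclude that
\begin{equation}
|\E WZ^3|\lesssim\varepsilon^2.\label{g2}
\end{equation}

Now let $Y=X_{1-j}+\dots+X_0$ and $Y'=S_l$, with $j+l\le k$. Given $\xi_0$, these variables are independent, and each has the conditional law of a sum of type $Z$. We have
\begin{align*}
\cum(Y+Y')-\cum(Y)-\cum(Y')={}&4\E Y^3Y'+4\E YY'^3+6\,\cov(Y^2,Y'^2)\\
&-12(\E Y^2+\E Y'^2)\E YY'-12(\E YY')^2 .
\end{align*}
We condition on $\xi_0$. The first two terms on the right are $\lesssim\varepsilon^2$ by (\ref{g2}), the third by (\ref{g1}), and the fourth because $\E(Y|\xi_0)$ and $\E(Y'|\xi_0)$ are small. The last is not positive. To finish, divide $S_k$ into at most $\lambda$ blocks of length at most $m$, and add them one at a time. $\square$

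\bigskip

We turn to the normal approximation. Under the hypotheses of the next theorem, the bound of Heyde and Brown would give only $\delta^{2/5}$.

\begin{theorem}\label{half}
Let $(\xi_k)$ be stationary and reversible, and let $\delta\ge n^{-1/2}$. Let $M_k=\sum_{j=1}^kD_j$ be any martingale with differences of the form $D_j=D(\xi_{j-1},\xi_j)$, and let $V_k=\sum_{j=1}^k\E_{j-1}D_j^2$. Assume that, for $1\le k\le n$,
\begin{equation}
\|X_0\|+\|S_k-M_k\|\le\delta,\qquad k\E D_1^4+\E(V_k-k/n)^2\le\delta^2k/n.\label{hyp}
\end{equation}
Then $\sup_y|\PP(S_n\le y)-\Phi(y)|\ll\delta$.
\end{theorem}

\textbf{Proof.} We may assume that $n\ge4$ and $\delta\le1$.

\emph{Step 1. A first estimate.} On the complex space $\mathbb{L}_2(\pi)$ consider the contractions $P_\theta\psi=e^{i\theta g/2}Q(e^{i\theta g/2}\psi)$. Their powers are
\[
P_\theta^k\psi(x)=\E^x\big(e^{i\theta\tilde S_k}\psi(\xi_k)\big),\qquad\tilde S_k=S_k+(X_0-X_k)/2 .
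\]
Note that $\tilde S_k$ is unchanged when $(\xi_0,\dots,\xi_k)$ is reversed. Omitting $\theta$ from the notation, define
\[
v_k(x)=P_\theta^ke^{i\theta g/2}(x)=\E^xe^{i\theta(X_0/2+S_k)},\qquad\varphi_k=e^{-k\theta^2/(2n)},\qquad w_k=v_k-\varphi_k .
\]
For $1\le k\le n$ put
\[
H_k(x)=\sqrt{\frac nk}\,\E^x(|S_k-M_k|+|X_0|+|X_k|)
+\frac{2n}k\Big(\E^x\Big|V_k-\frac kn\Big|+\Big(\sum_{j=1}^k\E^xD_j^4\Big)^{1/2}\Big).
\]
By (\ref{hyp}), $\|H_k\|\ll\delta\sqrt{n/k}$. We apply Lemma \ref{cf} of the Appendix under $\E^x$, with $t=k/n$. For almost every $x$ and all $\theta$ it gives
\begin{equation}
\max(|w_k|,|P_\theta^k1-\varphi_k|)\le(s+s^3)H_k,\qquad s=|\theta|\sqrt{k/n}.\label{point}
\end{equation}
Consequently
\begin{equation}
\|w_k\|+\|P_\theta^k1-\varphi_k\|\ll\delta|\theta|(1+k\theta^2/n).\label{crude}
\end{equation}

This is too weak for large $\theta$, and we shall improve it on average. Let $I_U=\{\theta:U/2<|\theta|\le U\}$, and let $A$ be the smallest constant such that
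\begin{equation}
\int_{I_U}\|w_k\|^2d\theta\le AU^2\sqrt{n/k}\qquad(1\le k\le n,\ 0<U\le\sqrt n).\label{A}
\end{equation}
We claim that $A\ll\delta^2$. When $kU^2\le4n$, (\ref{crude}) bounds the integral by a multiple of $\delta^2U^3\le2\delta^2U^2\sqrt{n/k}$. When $kU^2>4n$ we have $U>2$ and the integral is at most $4U$, so $A$ is finite. In Steps 2 and 3 we fix $k$ and $U$ in this second range.

\emph{Step 2. Contraction outside a small set.} Let $\ell$ be the smallest integer not less than $n/U^2$. Then $1\le\ell U^2/n\le2$ and $2\ell<k$. Let $B=\{H_\ell>1/200\}$ and let $G$ be its complement. These sets do not depend on $\theta$, and
\begin{equation}
\pi(B)\ll\delta^2U^2.\label{B}
\end{equation}
For $\theta\in I_U$ we apply (\ref{point}) at $2\theta$ and time $\ell$. Then $1\le s\le2\sqrt2$, so on $G$ we have $|P_{2\theta}^\ell1|\le e^{-1/2}+26/200<3/4$. Since $2\cos^2y=1+\cos2y$, for $x\in G$ and all real $a$,
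\[
\E^x|\cos(a+\theta\tilde S_\ell)|\le\beta:=\sqrt{7/8}.
\]
Let $\psi$ vanish on $B$. Using reversibility in both lines, we get
\begin{align*}
\mathrm{Re}\big(e^{ia}\langle P_\theta^\ell\psi,\psi\rangle\big)
&=\E\Big(\cos(a+\theta\tilde S_\ell)\,\mathrm{Re}\big(\psi(\xi_\ell)\overline{\psi(\xi_0)}\big)\Big)\\
&\le\E\big(|\cos(a+\theta\tilde S_\ell)|\,|\psi(\xi_0)|^2\big)\le\beta\|\psi\|^2 .
\end{align*}
So $\tilde P=1_GP_\theta^\ell1_G$ has numerical radius at most $\beta$. By the power inequality stated in the Appendix, $\|\tilde P^j\|\le2\beta^j$ for all $j$.

\emph{Step 3. Proof of the claim.} For every $l$,
\[
1_Gw_{l+\ell}=\tilde P(1_Gw_l)+1_GP_\theta^\ell(1_Bw_l)+\varphi_l1_G(P_\theta^\ell1-\varphi_\ell).
\]
We iterate this relation along $k_j=k-j\ell$, for $0\le j\le J=[k/\ell]-1$. Here $\ell\le k_J<2\ell$. By (\ref{crude}), $\|w_{k_J}\|+\|P_\theta^\ell1-\varphi_\ell\|\ll\delta U$ on $I_U$. Also $\varphi_{k_j}\le e^{-(J-j+1)/8}\le\beta^{J-j+1}$. Hence
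\[
\|w_k\|\ll\sum_{j=0}^J\beta^j\|1_Bw_{k_j}\|+\delta U(J+1)\beta^J .
\]
We square and integrate. Since $U\le\sqrt{2(J+2)n/k}$, the result is
\begin{equation}
\int_{I_U}\|w_k\|^2d\theta\ll\sum_{j=0}^J\beta^j\int_{I_U}\|1_Bw_{k_j}\|^2d\theta+\delta^2U^2\sqrt{n/k}.\label{iter}
\end{equation}

On $B$ we pass to lower frequencies. For fixed $x$, $v_l(x)$ is a characteristic function of $\theta$, and $\int\varphi_l^2d\theta\ll\sqrt{n/l}$. By Lemma \ref{wiener}, for any integer $\Lambda\ge1$,
\[
\int_{I_U}|w_l(x)|^2d\theta\ll\Lambda\int_{|\theta|\le U/\Lambda}|w_l(x)|^2d\theta+\Lambda\sqrt{n/l}.
\]
We integrate over $x\in B$. For the first term we sum (\ref{A}) over the sets $I_{2^{-i}U/\Lambda}$, $i\ge0$, and for the second we use (\ref{B}). This gives
\[
\int_{I_U}\|1_Bw_l\|^2d\theta\ll(A/\Lambda+\Lambda\delta^2)U^2\sqrt{n/l}.
\]
Insert this in (\ref{iter}) and note that $k\le(j+1)k_j$. Together with the range treated in Step 1, we obtain $A\le C(A/\Lambda+\Lambda\delta^2)$, where $C$ does not depend on $\Lambda$. Choosing $\Lambda=[2C]+1$ proves the claim.

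\emph{Step 4. Conclusion.} Write $n-1=k+l$ with $k,l\ge n/4$. Conditioning on $\xi_{k+1}$ and reversing the first part of the trajectory gives $\E e^{i\theta S_n}=\int v_kv_l\,d\pi$. By (\ref{crude}),
\[
|\E e^{i\theta S_n}-\varphi_{n-1}|\ll\delta|\theta|(1+\theta^2)e^{-\theta^2/8}+\|w_k\|^2+\|w_l\|^2 .
\]
Moreover $|\varphi_{n-1}-\varphi_n|\le n^{-1}\theta^2e^{-\theta^2/8}$. We use (\ref{A}) with $U_j=2^{-j}/\delta\le\sqrt n$ and find
\[
\int_{|\theta|\le1/\delta}|\E e^{i\theta S_n}-e^{-\theta^2/2}|\frac{d\theta}{|\theta|}\ll\delta+\sum_{j\ge0}\delta^2U_j\ll\delta .
\]
Esseen's inequality completes the proof. $\square$

\section{Proofs of the main results}

\textbf{Proof of Theorem \ref{fmt}.} Normalize each row so that $\sigma_n=1$. Consider a subsequence along which $\E S_n^4\to a\le3$. It suffices to prove that $a=3$ and that $S_n\Rightarrow N(0,1)$ along a further subsequence.

By (\ref{dec}) and (\ref{s3}) with $m=n$,
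\begin{equation}
\max_{k\le n}\|\E_0S_k\|\le3\|u\|\le3\|z\|\to0.\label{proj}
\end{equation}
Thus $S_{[nt]}-\E_{[nt]}S_n\to0$ in $\mathbb{L}_2$, and $\E(\E_{[nt]}S_n)^4\le\E S_n^4$. Along a further subsequence, the variables $S_{[nt]}$, $t\in\mathbb{Q}\cap[0,1]$, converge jointly in distribution to variables $Z(t)$ with $\E Z(t)^4\le a$ and $\E Z(1)^2=1$.

Fix $N$ and let $Y_i=Z(i/N)-Z((i-1)/N)$ for $1\le i\le N$. By (\ref{proj}) and uniform integrability, the $Y_i$ are martingale differences. Since $\sigma_1\to0$, moving the end points of the corresponding blocks by a bounded number of steps does not change the limit. Hence the $Y_i$ are identically distributed, and $(Y_N,\dots,Y_1)$ has the law of $(Y_1,\dots,Y_N)$. In particular $\E Y_i^2=1/N$, and the $Y_i$ are also martingale differences in reverse order.

For $i\ne j$, after such a move the $i$-th and $j$-th blocks are mirror images about an integer $c$. Their sums are then conditionally independent and identically distributed given $\xi_c$. (This is reflection positivity in the sense of Osterwalder and Schrader, 1973.) So $\cov(\psi(Y_i),\psi(Y_j))\ge0$ for bounded continuous $\psi$, and by truncation $\cov(Y_i^2,Y_j^2)\ge0$.

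By the two martingale properties, a product of four of the $Y_i$ has mean zero unless both its smallest and its largest index are repeated. Therefore
\[
a\ge\E Z(1)^4=3-\frac3N+\sum_{i=1}^N\E Y_i^4+3\sum_{i\ne j}\cov(Y_i^2,Y_j^2).
\]
As $N$ is arbitrary, $a=3$. It follows that $\sum_i\E Y_i^4\le3/N$ and $\E(\sum_iY_i^2-1)^2\le3/N$. We let $N\to\infty$ and apply the martingale CLT to $\sum_iY_i=Z(1)$. This shows that $Z(1)$ is standard normal. $\square$

\bigskip

\textbf{Proof of Theorem \ref{be}.} Each moment of $T/m$ is bounded uniformly in $m$. So, with $c$ as in Lemma \ref{growth}, there is an absolute integer $L\ge1$ such that
\[
c\,\E\big((1+T/m)^c1_{\{T>Lm\}}\big)\le1/2\qquad\text{for all }m.
\]
If $n<L$ there is nothing to prove, since $\Delta_n\ge n^{-2}$. Otherwise take $m=[n/L]$, so that $L\le n/m\le2L$. Normalize $g$ so that $\tau=1$, and define $\varepsilon$ by (\ref{eps}).

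Recall that $1/m\le\|z\|^2\le2$. By (\ref{s2}), $\sigma_n^2\ll1$, and then (\ref{s3}) gives $\|z\|^2\ll\Delta_n$. Again by (\ref{s2}),
\[
3\sum_k\PP(T=k)\sigma_k^4=3\E(T/m)^2+O(\|z\|^2)=6+O(\Delta_n).
\]
We bound $\cum(S_k)$ by $\kappa_n\sigma_n^4$ for $k\le n$, and by Lemma \ref{growth} for $k>n$. This gives
\[
\sum_k\PP(T=k)\,\cum(S_k)\le2\kappa_n\sigma_n^4+\varepsilon^2/2 .
\]
The left-hand sides of the last two displays add up to $\E S_T^4$. Hence $\varepsilon^2\le\varepsilon^2/2+O(\kappa_n+\Delta_n)$. Since $\varepsilon$ is finite,
\[
\varepsilon^2\ll\kappa_n+\Delta_n .
\]

Now multiply $g$ by $\sqrt{m/n}$. By (\ref{dec}) and Lemma \ref{mart}, condition (\ref{hyp}) holds with $\delta=C\varepsilon$ for an absolute $C\ge1$, and $\delta^2\ge1/m\ge1/n$. Theorem \ref{half} gives $\sup_y|\PP(S_n\le y)-\Phi(y)|\ll\varepsilon$. In this normalization $\sigma_n^2=1+O(\varepsilon^2)$ by (\ref{s2}), so the same bound holds for $S_n/\sigma_n$. $\square$

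\bigskip

\textbf{Proof of Corollary \ref{kde}.} Write $b=b_n$ and $J=[x-b,x+b]$, and let $g$ be $K((x-\cdot)/b)$ minus its mean. For small $b$ we have $\pi(J)\ll b$, and $\sigma_1^2\sim bf(x)\int K^2$. By reversibility and the assumptions on the densities,
\[
\|Q(1_J\psi)\|^2=\langle1_J\psi,Q^2(1_J\psi)\rangle\ll\Big(\int_J|\psi(y)|\,dy\Big)^2\ll b\|\psi\|^2 .
\]
Taking adjoints, $\|1_JQ\|=\|Q1_J\|\ll\sqrt b$, and so $\|1_JQ^k1_J\|\ll b$ for $k\ge2$. Thus $|\cov(X_0,X_1)|\ll b^{3/2}$, and $|\cov(X_0,X_k)|\ll\min(b^2,k^{-4})$ for $k\ge2$. It follows that
\[
\sum_{k\ge1}|\cov(X_0,X_k)|\ll b^{3/2},\qquad\sum_{k\ge1}k|\cov(X_0,X_k)|\ll b .
\]
Hence $\sigma_n^2\sim n\sigma_1^2$ and $\Delta_n\ll1/n$.

Consider indices $i_1\le\dots\le i_4$ with largest gap $k$, such that exactly $l-1$ of the three gaps are at least $2$. By the operator bounds, each product of uncentered moments of the kernel variables occurring in the joint cumulant of $X_{i_1},\dots,X_{i_4}$ is $O(b^l)$. The covariance inequality for bounded variables, applied across the largest gap, shows that this cumulant is also $O(\alpha_k)$. For fixed $i_1$ there are $O(1)$ configurations with $l=1$, and $O(k^{l-2})$ with given $k$ and $l\ge2$. Therefore
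\[
|\cum(S_j)|\ll j\Big(b+\sum_{l=2}^4\sum_{k\ge2}k^{l-2}\min(b^l,k^{-4})\Big)\ll jb,
\]
as one sees by splitting the inner sum at $k=1/b$. So $\kappa_n\ll1/(nb)$, and Theorem \ref{be} applies. $\square$

\section{Appendix}

We have used three published results.

\medskip\textbf{Power inequality} (due to Berger; see Pearcy, 1966). If an operator $P$ on a complex Hilbert space satisfies $|\langle P\psi,\psi\rangle|\le\beta\|\psi\|^2$ for all $\psi$, then $|\langle P^j\psi,\psi\rangle|\le\beta^j\|\psi\|^2$. In particular $\|P^j\|\le2\beta^j$.

\medskip\textbf{Esseen's inequality} (Feller, 1971, Section XVI.3). For any random variable $Y$ and $U>0$,
\[
\sup_y|\PP(Y\le y)-\Phi(y)|\ll\int_{-U}^U|\E e^{i\theta Y}-e^{-\theta^2/2}|\frac{d\theta}{|\theta|}+\frac1U .
\]

\textbf{Martingale CLT} (a special case of McLeish, 1974). If an array of martingale differences satisfies $\sum_i\E Y_{N,i}^4\to0$ and $\sum_iY_{N,i}^2\to1$ in probability, then $\sum_iY_{N,i}\Rightarrow N(0,1)$.

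\medskip

The last two lemmas are versions of classical facts. The first uses the usual stopping argument for martingales, and the idea of the second is due to Wiener.

\begin{lemma}\label{cf}
Let $M_j=D_1+\dots+D_j$, $0\le j\le k$, be a martingale in $\mathbb{L}_4$, with conditional variances $\Gamma_j=\E_{j-1}D_j^2$ and $V_j=\Gamma_1+\dots+\Gamma_j$. For $t>0$ let $a=\E|V_k-t|$ and $b=\sum_{j\le k}\E D_j^4$. Then
\[
|\E e^{i\theta M_k}-e^{-\theta^2t/2}|\le\theta^2\big(\tfrac32a+\sqrt b\big)+|\theta|^3\sqrt{tb}.
\]
\end{lemma}

\textbf{Proof.} Let $N=\max\{j\le k:V_j\le t\}$. This is a stopping time, because $V$ is predictable. We have $\E(t-V_N)\le a+\E\max_j\Gamma_j\le a+\sqrt b$, and so $\E(V_k-V_N)\le2a+\sqrt b$. Put $Z_j=\exp(i\theta M_j-\theta^2(t-V_j)/2)$. By Taylor's formula and optional stopping,
\[
|\E e^{i\theta M_k}-\E Z_N|\le\frac{\theta^2}2\big(\E(V_k-V_N)+\E(t-V_N)\big)\le\theta^2\big(\tfrac32a+\sqrt b\big).
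\]
On $\{j\le N\}$, using $|e^{-y}-1+y|\le y^{3/2}$ for $y\ge0$, we get
\[
|\E_{j-1}(Z_j-Z_{j-1})|\le|\E_{j-1}e^{i\theta D_j}-e^{-\theta^2\Gamma_j/2}|\le|\theta|^3\E_{j-1}|D_j|^3 .
\]
Finally $Z_0=e^{-\theta^2t/2}$, and $\E\sum_{j\le N}|D_j|^3\le(b\,\E V_N)^{1/2}\le\sqrt{tb}$. $\square$

\begin{lemma}\label{wiener}
For any characteristic function $v$, any $U>0$ and any integer $\Lambda\ge1$,
\[
\int_{-U}^U|v(\theta)|^2d\theta\le(2\Lambda+1)\int_{-U/\Lambda}^{U/\Lambda}|v(\theta)|^2d\theta .
\]
\end{lemma}

\textbf{Proof.} The function $\psi(\theta)=(1-\Lambda|\theta|/U)^+$ has a nonnegative Fourier transform, and $|v|^2$ is a characteristic function. By Fubini's theorem, $\int\psi(\theta-c)|v(\theta)|^2d\theta\le\int\psi|v|^2d\theta$ for every $c$. The translates of $\psi$ by $c=jU/\Lambda$, $|j|\le\Lambda$, add up to $1$ on $[-U,U]$. $\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

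Arizmendi, O. (2013). Convergence of the fourth moment and infinite divisibility. \emph{Probab. Math. Statist.} 33.

Azmoodeh, E., Campese, S. and Poly, G. (2014). Fourth moment theorems for Markov diffusion generators. \emph{J. Funct. Anal.} 266.

Bolthausen, E. (1982). The Berry--Esseen theorem for strongly mixing Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 60.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.} 119.

Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II. Wiley.

Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.} 16.

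Herv\'e, L. and P\`ene, F. (2010). The Nagaev--Guivarc'h method via the Keller--Liverani theorem. \emph{Bull. Soc. Math. France} 138.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. \emph{Ann. Math. Statist.} 41.

Jirak, M. (2026). Optimal nonuniform Berry--Esseen bound with sharp weak dependence. arXiv:2612.00524.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104.

Kuffner, T. A., Lee, S. M.-S. and Young, G. A. (2019). Block bootstrap optimality for density estimation with dependent data. arXiv:1909.02662.

Ledoux, M. (2012). Chaos of a Markov operator and the fourth moment condition. \emph{Ann. Probab.} 40.

Lezaud, P. (2001). Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM Probab. Stat.} 5.

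Longla, M., Peligrad, C. and Peligrad, M. (2012). On the functional CLT for reversible Markov chains with nonlinear growth of the variance. \emph{J. Appl. Probab.} 49. arXiv:1112.2751.

Longla, M., Peligrad, M. and Sang, H. (2015). On kernel estimators of density for reversible Markov chains. arXiv:1503.05987.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2.

Newman, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41.

Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33.

Osterwalder, K. and Schrader, R. (1973). Axioms for Euclidean Green's functions. \emph{Comm. Math. Phys.} 31.

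Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. \emph{Michigan Math. J.} 13.

Peligrad, M. and Utev, S. (2016). On the invariance principle for reversible Markov chains. \emph{J. Appl. Probab.} 53. arXiv:2207.13758.

Zhao, O., Woodroofe, M. and Voln\'y, D. (2010). A central limit theorem for reversible processes with nonlinear growth of variance. \emph{J. Appl. Probab.} 47.
\par}

\end{document}
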